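# Contextual Combinatorial Volatile Bandits With and Without Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial volatile multi-armed bandit (CCV-MAB), a learner repeatedly selects $K$ base arms from a changing set. The expected outcome of an arm is a Lipschitz function of its context in $[0,1]^D$. Nika, Elahi and Tekin proved a regret bound of $\tilde O(KT^{(\bar D+1)/(\bar D+2)+\epsilon})$ when the outcome of every selected arm is observed, where $\bar D$ is their approximate optimality dimension. We strengthen this theorem in two ways. First, under the same assumptions, we reduce the leading term to $(KT)^{(d+1)/(d+2)}$, where $d$ measures a smaller set of contexts. We also determine the minimax regret for all $K$ and $T$ up to logarithms. Second, we show that the individual outcomes are not needed. For symmetric, smooth and strictly increasing rewards, a learner that sees one total reward per round attains the same time exponent or a smaller one, however many arms arrive. This covers every symmetric reward in the model when outcomes are non-degenerate Bernoulli variables. For additive rewards, the leading term of this second bound is linear in $K$, which is optimal for such feedback.

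## 1 INTRODUCTION

A multi-armed bandit learner must find good actions while paying for the poor ones that it tries. Three extensions of the basic model are common in resource allocation. In contextual bandits, side information predicts the value of an arm [Slivkins, 2014]. In combinatorial bandits, an action is a set of base arms, called a super arm [Chen et al., 2013]. In volatile or sleeping bandits, the available arms change over time [Kleinberg et al., 2010].

CCV-MAB has all three features [Chen et al., 2018, Nika et al., 2020]. Its standard example is crowdsourcing, where a team is chosen for each task from the workers who are present. The algorithms of these two papers rely on *semi-bandit feedback*, meaning that they observe how every selected worker performed. A platform may only learn how the team performed, which we call *aggregate feedback*.

Volatility makes aggregate feedback hard to use. A team may never be available twice, and there is no fixed arm against which the others can be measured. Information must pass through chains of comparisons between similar arms, and every link adds a discretization error. We show how to keep these chains short.

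### Contribution and Comparison with the Related Works

Our starting point is Theorem 1 of [Nika et al., 2020], the regret bound for their algorithm ACC-UCB. We prove three results.

- Theorem 1 has the same hypotheses as that bound, a smaller power of $K$ in the leading term, and a dimension that is no larger.
- Theorem 2, our main result, removes semi-bandit feedback, the oracle and knowledge of the reward function, under an additional regularity assumption.
- Theorem 3 gives matching lower bounds for both kinds of feedback. It also shows that the additional assumption cannot simply be dropped.

Table 1: Worst-case regret up to logarithms, with $\gamma=(D+1)/(D+2)$ and $M$ arms per round. Starred entries are our specializations of the cited bounds.

| Work | Feedback | Reward | Regret |
|---|---|---|---|
| [Nika et al., 2020] | Semi-bandit | General | $KT^\gamma$ |
| [Qin and Zhang, 2026]* | Semi-bandit | Additive | $\sqrt M(KT)^\gamma$ |
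| This work | Semi-bandit | General | $(KT)^\gamma+KT^{1-1/D}$, tight |
| [Slivkins, 2014]*, on $K$-tuples | Aggregate | General | $T^{(KD+1)/(KD+2)}$ for fixed $K$ |
| [Foster et al., 2020]* | Aggregate | Additive | $\sqrt M\,KT^\gamma$ |
| This work | Aggregate | Additive | $KT^\gamma$ for $T\ge K^{D+5}$, tight |
| This work | Aggregate | Assumption 5 | $T^\gamma$ for fixed $K$ |

The regression methods in Table 1 reach the exponent $\gamma$ when $M$ is bounded. CCV-MAB does not bound $M$, and even the number of cells in the optimal discretization is polynomial in $T$. Treating those cells as the coordinates of a linear bandit has a similar drawback, since misspecification can be amplified by the square root of the dimension [Lattimore et al., 2020]. The later work [Nika et al., 2021] adopts a Gaussian process model and retains semi-bandit feedback.

For a fixed finite set of arms, aggregate feedback was studied in [Rejwan and Mansour, 2020] for additive rewards and in [Agarwal et al., 2021] for symmetric bi-Lipschitz rewards. Lipschitz dueling bandits with a fixed action space were studied in [Sharma et al., 2026]. These methods return to the same arms repeatedly, which volatility prevents.

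Several of our ingredients are known. We use accept–reject elimination [Bubeck et al., 2013], the separation of data into stages [Auer, 2002], and sums of noisy differences along paths [Di Castro et al., 2011]. Our graphs are greedy spanners [Althöfer et al., 1993], grouped into edge-disjoint bundles as in [Koutis and Xu, 2016]. Theorem 1 applies the charging argument of [Wang and Chen, 2017] to a simplified ACC-UCB. The new steps are the use of bundles to control discretization error under volatility, and a schedule that makes many comparisons from one reward at a cost proportional to their number.

Section 2 sets up the problem, Section 3 gives the algorithms, and Section 4 states their guarantees. Complete proofs are in the supplement.

## 2 PROBLEM FORMULATION

### 2.1 Base Arms, Outcomes, Super Arms and Rewards

A base arm $a$ has a context $x_a\in\mathcal X=[0,1]^D$ and an outcome $z_a\in[0,1]$ with mean $\mu_a=\mu(x_a)$. Outcomes are independent across arms and rounds. A super arm $S$ is a set of $K$ base arms, and its reward is $Y=u((z_a)_{a\in S})\ge0$. We write $F(S)=u((\mu_a)_{a\in S})$. The first four assumptions are those of [Nika et al., 2020] and hold throughout.

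**Assumption 1.** $|\mu(x)-\mu(x')|\le\|x-x'\|_2$ for all $x,x'\in\mathcal X$.

**Assumption 2.** $\mathbb E[Y]=F(S)$ for every choice of $K$ contexts.

**Assumption 3.** $u$ is non-decreasing in each coordinate.

**Assumption 4.** $|u(v)-u(v')|\le B\|v-v'\|_1$ on $[0,1]^K$.

The next assumption is used only for aggregate feedback. Let $I=\mu(\mathcal X)$, a compact interval. We may suppose that $I$ is not a single point, since otherwise all super arms are optimal.

**Assumption 5.** $u$ is symmetric, and its restriction to $I^K$ is continuously differentiable. For some $b>0$ and $L\ge0$, all $i$ and all $v,v'\in I^K$,
$$\partial_iu(v)\ge b,\qquad |\partial_iu(v)-\partial_iu(v')|\le L\|v-v'\|_\infty .$$

We put $\kappa=B/b\ge1$. The additive reward $u(v)=B\sum_iv_i$ has $\kappa=1$ and $L=0$. The crowdsourcing experiment of [Nika et al., 2020] has expected reward $1-\prod_i(1-v_i)$ and $\mu\le0.4$, so it satisfies Assumption 5 with $b=0.6^{K-1}$ and $L=K$.

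### 2.2 The Learning Problem

Fix $T\ge2$ and an arbitrary sequence of finite arm sets $\mathcal M^1,\dots,\mathcal M^T$, each with more than $K$ arms. In round $t$, the learner sees the contexts of $\mathcal M^t$ and selects a super arm $S^t\subset\mathcal M^t$. It then observes $(z_a)_{a\in S^t}$ under semi-bandit feedback, or only $Y$ under aggregate feedback. With $\mathrm{opt}_t=\max_{S\subset\mathcal M^t}F(S)$ and $0<\alpha\le1$, the regret is
$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{opt}_t-F(S^t)\big)\le R_1(T).$$
An $\alpha$-approximation oracle takes a value in $[0,1]$ for each available arm. It returns a super arm whose reward under those values is at least $\alpha$ times the maximum.

Below, $\delta\in(0,1)$ is a failure probability. The symbols $C$ and $c$ denote positive constants that depend only on $D$.

### 2.3 Properties of the Context Space

For $0<\rho\le1$, let $\mathcal P(\rho)$ be the partition of $\mathcal X$ into $\lceil\sqrt D/\rho\rceil^D$ equal cubes, called cells. Each has diameter at most $\rho$.

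**Definition 1.** Let $Q\ge1$ and $0\le d\le D$. A family $(\mathcal Y_r)_{r>0}$ of subsets of $\mathcal X$ is *$(Q,d)$-thin* if, for all $r\le1$, every $r$-separated subset of $\mathcal Y_r$ has at most $Qr^{-d}$ points.

Every family is $(C,D)$-thin. Let $\theta_t^+\ge\theta_t^-$ be the $K$th and $(K+1)$th largest means in round $t$.

**Definition 2.** The set $\mathcal G_r$ consists of the contexts of arms that, in some round $t$, belong to a super arm $S$ with $0<\alpha\,\mathrm{opt}_t-F(S)\le BKr$. The set $\mathcal C_r$ consists of the contexts of arms $a\in\mathcal M^t$, over all $t$, with $\theta_t^+-r\le\mu_a\le\theta_t^-+r$.

For comparison, let $u^*_{\min}=\min_t\mathrm{opt}_t$. Let $\mathcal O_r$ contain all coordinates of tuples $\mathbf x\in\mathcal X^K$ with $u(\mu(\mathbf x))\ge\alpha u^*_{\min}-c_0r$, where $c_0\ge BK$ is the constant $c$ in Theorem 1 of [Nika et al., 2020]. Their dimension $\bar D$ is the upper growth exponent of the $r$-packing number of $\mathcal O_r$ as $r\to0$. For every $d>\bar D$, they prove a high-probability bound of order
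$$QBK\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}},\tag{1}$$
where $Q$ is the corresponding packing constant of $(\mathcal O_r)$.

**Proposition 1.** *We have $\mathcal G_r\subseteq\mathcal O_r$. If $u$ is symmetric, then also $\mathcal C_r\subseteq\mathcal O_r$. Moreover, $\bar D=D$ whenever $\alpha u^*_{\min}<\max_{\mathbf x\in\mathcal X^K}u(\mu(\mathbf x))$.*

Thus our families inherit any thinness of $(\mathcal O_r)$. A single round without a globally optimal super arm forces $\bar D=D$, while our dimension can remain smaller.

**Example 1.** Let $u$ be additive, $\mu(x)=x_1$, and $\theta_t^+=1/2$ for all $t$. Then $\bar D=D$. However, $\mathcal C_r$ lies in the slab $|x_1-1/2|\le r$, so this family is $(C,D-1)$-thin.

## 3 THE LEARNING ALGORITHMS

### 3.1 Semi-bandit Feedback

Let $\lambda=\lceil C\log(KT/\delta)\rceil$ with $C$ large. A cell of $\mathcal P(2^{-h})$ is *full* once it stores at least $4^h\lambda$ outcomes. Its estimate is the average of the first $4^h\lambda$ of them.

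**Algorithm 1 (Grid-UCB), round $t$.**

1. For each available arm $a$, let $h(a)$ be the least $h\ge1$ for which its cell in $\mathcal P(2^{-h})$ is not full.
2. If $h(a)=1$, set $\bar\mu_a=1$. Otherwise set $\bar\mu_a=\min\{1,\hat\mu+2^{2-h(a)}\}$, where $\hat\mu$ is the estimate of its cell at level $h(a)-1$.
3. Play the output of the oracle on $\bar\mu$. Store the outcome of each played arm $a$ in its cell at level $h(a)$.

### 3.2 Aggregate Feedback

The second algorithm, Path-Duel, takes only $D,K,T,\delta,B,b,L$ as input. Its parameters are
$$\Lambda=\Big\lceil C_0\log\frac{KT\kappa(1+L/b)}{\delta}\Big\rceil,\qquad H=\lceil\log_2T\rceil,\qquad \eta=\min\Big\{\frac1{\sqrt K},\frac b{128L\Lambda}\Big\},$$
$$\rho_*=\frac\eta{16\kappa},\quad m_*=\Big\lceil\frac{512K^2\kappa^2\Lambda}{\eta^2}\Big\rceil,\quad \rho_h=\frac{2^{-h}}{96\kappa\Lambda},\quad m_h=\lceil C_1K\kappa^2\Lambda^34^h\rceil,$$
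where $0\le h\le H$, $b/0=\infty$, and $C_1\ge1$ is a large absolute constant. Let $N$ be the largest number of cells in any of the grids $\mathcal P(\rho_*)$, $\mathcal P(\rho_h)$. We take $C_0=C_0(D)$ large enough that
$$2^\Lambda\ge6T^3N^2/\delta.\tag{2}$$
In particular, $\Lambda\ge H+1$. The $N_*$ cells of $\mathcal P(\rho_*)$ are called *coarse*.

**States.** A state is a pair $(A,U)$ of disjoint sets of accepted and undecided arms, with $|A|\le K\le|A|+|U|$. We write $k=K-|A|$. A *completion* is a super arm $S$ with $A\subseteq S\subseteq A\cup U$.

Given a relation $\succ$ ("beats") on $U$, the operation Trim makes two simultaneous changes. It moves to $A$ every arm that beats at least $|U|-k$ arms of $U$, and it deletes every arm beaten by at least $k$ arms of $U$. If these instructions conflict or do not produce a state, Trim does nothing.

**Duels.** Take disjoint pairs of arms $(a_i,a_i')$, $i\le j$, a set $G$ of $K-j$ other arms, and a number $y$ called the baseline. Draw independent uniform signs $\sigma_i$. Play $G$ together with one arm from each pair, namely $a_i$ if $\sigma_i=1$ and $a_i'$ otherwise. The *label* of $(a_i,a_i')$ is
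$$Z_i=2\sigma_i(Y-y),$$
and the label of the reversed pair is $-Z_i$. One reward therefore produces $j$ labels.

**Bundles.** A bundle of level $h$ consists of $2m_h$ graphs on the vertex set $\mathcal P(\rho_h)$, all initially empty. Two arms are *resolved* if their cells are at distance at most $2\Lambda$ in at least $m_h$ of the graphs.

For a resolved pair $(a,a')$, take the first $m_h$ such graphs. In each, sum the labels along a shortest path from the cell of $a$ to the cell of $a'$. Let $\hat Z_h(a,a')$ be the average of these sums. The bundle declares $a\succ a'$ if $\hat Z_h(a,a')>b2^{-h}/8$.

After a duel of $j$ unresolved pairs, each pair is inserted as a labeled edge into one graph in which its cells are at distance greater than $2\Lambda$. Different pairs go into different graphs. This is possible because each pair has more than $m_h\ge K\ge j$ eligible graphs.

**Algorithm 2 (Path-Duel).** In round 1, play any super arm and call its reward $y_0$. In each later round, proceed as follows.

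1. *Screening.* Suppose that two available arms lie in distinct coarse cells for which fewer than $m_*$ labels have been recorded. Then duel this pair with any $G$ and baseline $y_0$, record the label, and end the round.

   Otherwise, let $\hat Z(c,c')$ be the average label of the coarse cells $(c,c')$, with $\hat Z(c,c)=0$. Declare $a\succ a'$ if this value for their cells exceeds $b\eta/4$. Let $(A_0,U_0)$ be the result of Trim on $(\emptyset,\mathcal M^t)$.

2. *Baseline.* List the arms of a completion of $(A_0,U_0)$, with those from $U_0$ first. The list $\tau=(c_1,\dots,c_K)$ of their coarse cells is the *type* of the round. Its *key* is $\tau$ if $L>0$, and $c_1$ if $L=0$. Put $o(\tau)=\sum_i\hat Z(c_i,c_1)$.

   If the key is new, play this completion, store $Y-o(\tau)$ under the key, and end the round. Otherwise, let $y$ be the stored number plus $o(\tau)$.

3. *Refinement.* For $\ell=0,\dots,H$, reset $(A,U)=(A_0,U_0)$ and run the stages $(\ell,h)$ for $h=0,\dots,\ell$. Each stage has its own bundles of level $h$: one per type if $L>0$, and a single one if $L=0$. At stage $(\ell,h)$, put $J=K2^{h-\ell}$ and $j=\lceil J\rceil$, and do the following.

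   - (a) If $\min\{k,|U|-k\}\le2J$, let $S_\ell$ be any completion of $(A,U)$ and go to the next $\ell$.
   - (b) Find a maximal matching of unresolved pairs in $U$. If it has at least $j$ pairs, let $V$ be the arms of $j$ of them. Form $G$ from $S_{\ell-1}\setminus V$ by either removing arms outside $A$ or adding arms of $(A\cup U)\setminus V$, until $|G|=K-j$. Duel the $j$ pairs with this $G$ and baseline $y$, insert the labels, and end the round.
   - (c) Otherwise, delete the matched arms from $U$. All remaining pairs are resolved. Apply Trim with the relation of the bundle.

4. Play $S_H$ and ignore its reward.

All unspecified choices follow fixed rules that do not read labels. The test in (a) always succeeds at $h=\ell$, so (b) is reached only when $\ell\ge1$. In (b), both $k$ and $|U|-k$ are at least $j$, so $G$ can be formed. Only objects that have been used need to be stored, and the running time is polynomial in $K$, $T$ and the number of arms.

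The outer loop is what keeps the regret linear in $K$. A duel changes only $O(j)$ members of a super arm $S_{\ell-1}$ that is already known to be good.

## 4 REGRET ANALYSIS

### 4.1 Preliminaries

The first lemma converts thinness into a count of cells.

**Lemma 1.** *If $(\mathcal Y_r)$ is $(Q,d)$-thin and $\rho\le\min\{r,1\}$, then $\mathcal Y_r$ meets at most $CQr^{-d}(r/\rho)^D$ cells of $\mathcal P(\rho)$.*

The remaining lemmas concern Path-Duel under Assumption 5. Let $g(S)$ be the sum of the $K$ largest available means minus $\sum_{a\in S}\mu_a$. A *best completion* of a state is one that minimizes $g$. A relation is *$\epsilon$-correct* if
$$\mu_a-\mu_{a'}>\epsilon\ \Longrightarrow\ a\succ a'\ \Longrightarrow\ \mu_a>\mu_{a'}.$$

**Lemma 2.** *If $0<k<|U|$, then Trim with an $\epsilon$-correct relation preserves every best completion. Afterwards, the means in $U$ differ by at most $2\epsilon$.*

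Call a screening relation *accurate* if it is $\eta/2$-correct. Call a relation of stage $(\ell,h)$ accurate if it is $2^{-h}/4$-correct. Accuracy limits both the location and the cost of exploration.

**Lemma 3.** *Suppose that a round reaches stage $(\ell,h)$ and that all relations computed earlier in this round are accurate. Put $\Delta=2^{-h}$.*

1. *On entry, the means in $U$ differ by at most $\Delta$, and a best completion has $g\le2hK2^{-\ell}$.*
2. *If $S_\ell$ is chosen at this stage, then $g(S_\ell)\le2\Lambda K2^{-\ell}$.*
3. *If a duel occurs at this stage, then the contexts of $U$ lie in $\mathcal C_{\Lambda\Delta}$. Every super arm that the duel can play is a completion of $(A_0,U_0)$ and has $g\le9\Lambda j\Delta$.*

Finally, the paths are short enough to give accurate relations, and long enough to keep the graphs sparse.

**Lemma 4.** *With probability at least $1-\delta$, every relation computed by Path-Duel is accurate.*

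**Lemma 5.** *Every graph in a bundle has at most twice as many edges as non-isolated vertices.*

### 4.2 A Sharper Bound Under the Original Assumptions

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $(\mathcal G_r)$ is $(Q,d)$-thin. Put $p=\max\{d,1\}$. With semi-bandit feedback and one call per round to an $\alpha$-approximation oracle, Grid-UCB satisfies, with probability at least $1-\delta$,*
$$R_\alpha(T)\le CB(Q\lambda)^{\frac1{d+2}}(KT)^{\frac{d+1}{d+2}}+CBKQ^{\frac1p}T^{1-\frac1p}\log T.$$

By Proposition 1, this implies (1) at the confidence level $1-2K^2/T$ used in [Nika et al., 2020]. For the same $Q$ and $d$, the leading term improves by a factor of at least order $K^{1/(d+2)}$. The second term has a strictly smaller power of $T$.

### 4.3 Regret With Aggregate Feedback

Let $P=1$ if $L=0$, and $P=N_*^K$ otherwise.

**Theorem 2.** *Suppose that Assumptions 1–5 hold and that $(\mathcal C_r)$ is $(Q,d)$-thin. Put $W=PQ(\kappa\Lambda^2)^{D+2}$. With aggregate feedback, Path-Duel satisfies, with probability at least $1-\delta$,*
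$$R_1(T)\le CBK\Lambda^2\,W^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}+CBK^3\Lambda(\kappa/\eta)^{2D+2}.$$

*Sketch of proof.* At accuracy $\Delta$, duels involve about $\Delta^{-d}$ cells. A bundle has about $K\Delta^{-2}$ sparse graphs, so it receives about $K\Delta^{-d-2}$ labels. Each label costs about $B\Delta$, and there are at most $KT$ labels in total. The two counts balance at $\Delta\approx T^{-1/(d+2)}$. The full proof is in Section C of the supplement. ∎

Neither term depends on the number of available arms. For fixed $K,B,b,L$ and $\delta=1/T$, the quantities $P$ and $1/\eta$ are polylogarithmic in $T$, so the regret is $\tilde O(T^{(d+1)/(d+2)})$. For the additive reward, the bound is
$$\tilde O\big(BKQ^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+BK^{D+4}\big),\tag{3}$$
where only a power of $\log(KT)$ depending on $D$ is hidden. In Example 1 this is $\tilde O(T^{D/(D+1)})$, which is polynomially smaller than (1) despite the weaker feedback.

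For Bernoulli outcomes, the analytic conditions of Assumption 5 follow from the original assumptions.

**Corollary 1.** *Suppose that Assumptions 1–4 hold, $u$ is symmetric, and outcomes are Bernoulli with $0<\mu<1$ on $\mathcal X$. Run Path-Duel with $b=B/\log_2T$, $L=KB$ and $\delta=1/T$. For all $T\ge T_0(u,\mu)$, if $(\mathcal C_r)$ is $(Q,d)$-thin, then with probability at least $1-1/T$,*
$$R_1(T)\le C_{K,D}\,B\,Q^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}(\log T)^{O(KD)}.$$

### 4.4 Lower Bounds

**Theorem 3.** *For every learner, each of the following bounds holds on some instance satisfying Assumptions 1–4.*

1. *With semi-bandit feedback, $\mathbb ER_1(T)\ge cB\big[(KT)^{\frac{D+1}{D+2}}+KT^{1-\frac1D}\big]$.*
2. *With aggregate feedback and $T\ge K^{(D+2)/D}$, $\mathbb ER_1(T)\ge cBKT^{\frac{D+1}{D+2}}$.*
3. *With aggregate feedback and $u(v)=\min_iv_i$, $\mathbb ER_1(T)\ge T^{1-\frac1{KD}}/(8K)$.*

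*Parts 1 and 2 use the additive reward, Bernoulli outcomes and $2K$ arms per round.*

Take $d=D$ and $\delta=1/T$ in the upper bounds. Part 1 then matches Theorem 1 up to logarithms for all $K$ and $T$. Part 2 matches (3) up to logarithms when $T\ge K^{D+5}$. So the worst-case order of (1) is the minimax rate of the additive problem with aggregate feedback, and semi-bandit feedback allows a smaller one. Part 3 shows that, when $KD>D+2$, Assumptions 1–4 alone do not permit the exponent of Theorem 2.

## 5 CONCLUSION

We determined the minimax regret of CCV-MAB in both $K$ and $T$, up to logarithms. We also showed that, for regular symmetric rewards, its time exponent can be attained from the total reward alone. For nonlinear rewards our bound contains the factor $P^{1/(d+2)}$, which is polylogarithmic in $T$ but at least exponential in $K$. We do not know whether this factor is necessary. Our analysis of Path-Duel also uses the fact that the arrival sequence is fixed, and arrivals that react to past rewards remain open.

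## SUPPLEMENT: FULL PROOFS

We will use the following inequality. For $X,W>0$, splitting at $2^h=(X/W)^{1/(d+2)}$ and summing two geometric series gives
$$\sum_{h\ge0}2^{-h}\min\{X,W2^{h(d+2)}\}\le4W^{\frac1{d+2}}X^{\frac{d+1}{d+2}}.\tag{4}$$

### A Proofs of Proposition 1, Lemma 1 and Theorem 1

**Proof of Proposition 1.** The first inclusion follows from $\mathrm{opt}_t\ge u^*_{\min}$ and $c_0\ge BK$.

If $u$ is symmetric, the $K$ arms of largest mean form an optimal super arm. An arm with $\mu_a\ge\theta_t^+-r$ either belongs to it or can replace its worst member at a loss of at most $Br$. This gives the second inclusion.

For the last claim, let $x^*$ maximize $\mu$. By monotonicity, the tuple $(x^*,\dots,x^*)$ maximizes the expected reward. By continuity, $(x,\dots,x)$ has expected reward above $\alpha u^*_{\min}$ for all $x$ in some neighborhood of $x^*$ in $\mathcal X$. Every $\mathcal O_r$ contains this neighborhood, so $\bar D=D$. ∎

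**Proof of Lemma 1.** If $r\le1$, a maximal $r$-separated subset gives a cover of $\mathcal Y_r$ by at most $Qr^{-d}$ balls of radius $r$. Cells have side at least $\rho/(2\sqrt D)$, so each ball meets at most $C(r/\rho)^D$ cells. If $r>1$, the total number of cells is at most $C\rho^{-D}\le Cr^{-d}(r/\rho)^D$. ∎

**Proof of Theorem 1.** Only levels with $4^h\le KT$ can contain full cells, and these levels have at most $C(KT)^{D/2}$ cells in total. Reveal the selected outcomes one at a time. The centered outcomes stored in a given cell are martingale differences, each with range of length one. By the Azuma–Hoeffding inequality, the probability that a cell of level $h$ becomes full with average noise exceeding $2^{-h}$ in absolute value is at most $2e^{-2\lambda}$.

With probability at least $1-\delta$, this happens in no cell. Assumption 1 then gives
$$0\le\bar\mu_a-\mu_a\le8\cdot2^{-h(a)}$$
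for all available arms in all rounds.

Put $e_t=\alpha\,\mathrm{opt}_t-F(S^t)$. The oracle guarantee and monotonicity give $u((\bar\mu_a)_{a\in S^t})\ge\alpha\,\mathrm{opt}_t$. Hence $e_t\le8B\sum_{a\in S^t}2^{-h(a)}$.

Suppose that $e_t>0$. The arms with $2^{-h(a)}<e_t/(16BK)$ contribute at most $e_t/2$ to this bound. Call the other selected arms *charged*. Then
$$e_t\le16B\sum_{a\text{ charged}}2^{-h(a)},$$
and a charged arm of level $h$ has its context in $\mathcal G_{16\cdot2^{-h}}$.

By Lemma 1, the charged arms of level $h$ lie in at most $CQ2^{hd}$ cells. Each cell receives at most $4^h\lambda+K$ outcomes, and there are $KT$ outcomes in total. Therefore
$$R_\alpha(T)\le CB\sum_{h\ge1}2^{-h}\min\{KT,Q\lambda2^{h(d+2)}\}+CBK\sum_{h\ge1}2^{-h}\min\{T,Q2^{hp}\}.$$
Apply (4) to the first sum. Each term of the second sum is at most $Q^{1/p}T^{1-1/p}$, and its terms with $h>\log_2T$ add up to at most 2. ∎

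### B Proofs of Lemmas 2–5

**Proof of Lemma 2.** Let $\nu_1\ge\nu_2\ge\cdots$ be the means in $U$. An accepted arm has a strictly larger mean than $|U|-k$ arms, so its mean exceeds $\nu_{k+1}$. It therefore belongs to every best completion. A deleted arm has mean below $\nu_k$ and belongs to none. In particular, Trim produces a state.

An arm with mean above $\nu_{k+1}+\epsilon$ beats the bottom $|U|-k$ arms. An arm with mean below $\nu_k-\epsilon$ is beaten by the top $k$. The remaining means thus lie in $[\nu_k-\epsilon,\nu_{k+1}+\epsilon]$, which has length at most $2\epsilon$. ∎

**Proof of Lemma 3.** Put $\Gamma=K2^{-\ell}=J\Delta$, and let $S^\circ$ be a best completion on entry to the stage.

*Part 1.* We use induction on $h$. For $h=0$, Lemma 2 applied to screening shows that $g(S^\circ)=0$ and that the means in $U_0$ differ by at most $\eta\le1$.

If step (c) is executed, the matching has at most $j-1<J$ pairs. Fewer than $2J<|U|-k$ arms are deleted, so more than $k$ remain. Replacing the deleted members of $S^\circ$ by remaining arms increases $g$ by at most $2J\Delta=2\Gamma$. By Lemma 2, Trim then preserves the best completions and leaves means that differ by at most $\Delta/2$.

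*Part 2.* Any completion is obtained from $S^\circ$ by at most $\min\{k,|U|-k\}\le2J$ exchanges inside $U$. Hence $g(S_\ell)\le2(h+1)\Gamma\le2\Lambda\Gamma$.

*Part 3.* For each $\theta\in[\theta_t^-,\theta_t^+]$, the sum of the $K$ largest means equals $K\theta+\sum_{a\in\mathcal M^t}(\mu_a-\theta)_+$. Consequently, every super arm $S$ satisfies
$$g(S)=\sum_{a\in S}(\theta-\mu_a)_++\sum_{a\in\mathcal M^t\setminus S}(\mu_a-\theta)_+.\tag{5}$$

Since the test in (a) failed, both $U\cap S^\circ$ and $U\setminus S^\circ$ have more than $2J$ arms. Apply (5) to $S^\circ$, once with $\theta_t^+$ and once with $\theta_t^-$. As $g(S^\circ)\le2hJ\Delta$, we obtain
$$\max_{a\in U}\mu_a\ge\theta_t^+-h\Delta,\qquad\min_{a\in U}\mu_a\le\theta_t^-+h\Delta.$$
By part 1, all means in $U$ lie in $[\theta_t^+-\Lambda\Delta,\ \theta_t^-+\Lambda\Delta]$. So their contexts lie in $\mathcal C_{\Lambda\Delta}$, and each arm of $U$ contributes at most $\Lambda\Delta$ to (5).

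Let $S$ be a super arm that the duel can play. We have $A_0\subseteq A$ and $A\cup U\subseteq A_0\cup U_0$. The set $S$ is obtained from the completion $S_{\ell-1}$ of $(A_0,U_0)$ by removing only arms outside $A$ and adding only arms of $A\cup U$. Hence $S$ is also a completion of $(A_0,U_0)$. Moreover, $|S\triangle S_{\ell-1}|\le3j$, because $|V|=2j$ and forming $G$ changes at most $j$ further arms.

Split the terms of (5) for $S$ into three groups.

- Arms outside $S\triangle S_{\ell-1}$ contribute at most $g(S_{\ell-1})$. By part 2, this is at most $4\Lambda\Gamma$.
- An arm of $(S\triangle S_{\ell-1})\setminus U$ was either added from $A$ or removed from outside $A\cup U$. In both cases $S$ and $S^\circ$ agree on it. These arms contribute at most $g(S^\circ)\le2\Lambda\Gamma$.
- Arms of $(S\triangle S_{\ell-1})\cap U$ contribute at most $3j\Lambda\Delta$.

Since $\Gamma\le j\Delta$, the total is at most $9\Lambda j\Delta$. ∎

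**Proof of Lemma 4.** We use three standard facts. First, by Assumptions 2 and 4 and the bounded differences inequality, the reward of a fixed super arm satisfies
$$\mathbb P(|Y-F(S)|>s)\le2\exp\big(-2s^2/(KB^2)\big).\tag{6}$$
Second, the sub-Gaussian and sub-exponential norms satisfy $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$, without any independence. Third, for independent $\xi_t$, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_t(\xi_t-\mathbb E\xi_t)\Big|\le C\Big(\Lambda\sum_t\|\xi_t\|_{\psi_1}^2\Big)^{1/2}+C\Lambda\max_t\|\xi_t\|_{\psi_1}.\tag{7}$$
See [Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1] for the last two facts.

*Step 1: the mean of a label.* Fix the pairs, the set $G$ and the baseline of a duel. By Assumption 2, symmetry and integration along one coordinate,
$$\mathbb EZ_i=\mathbb E[F(S)\mid\sigma_i=1]-\mathbb E[F(S)\mid\sigma_i=-1]=w_i(\mu_{a_i}-\mu_{a_i'}).\tag{8}$$
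Here $w_i\in[b,B]$ is an average of values of $\partial_1u$. The first argument lies between $\mu_{a_i}$ and $\mu_{a_i'}$, and the other arguments are the means of the other played arms.

*Step 2: independence.* Order the stages as follows: screening (including round 1), baseline, the stages $(\ell,h)$ in lexicographic order, and the final play. For every round $t$ and stage $q$, draw an independent copy $\zeta_{t,q}$ of all outcomes and signs for that round. Use $\zeta_{t,q}$ if round $t$ ends at stage $q$. The ending stage is determined by the past, so this construction does not change the law of the process.

Let $\mathcal F_q$ be generated by all $\zeta_{t,q'}$ with $t\le T$ and $q'<q$. We claim that the following are $\mathcal F_q$-measurable:

- the rounds that reach $q$, and everything computed in them before $q$;
- the rounds that end at $q$, and their plays up to the random signs;
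- the graphs of stage $q$ at all times, without their labels.

Use induction on $q$, and for fixed $q$ on $t$. By the outer induction, all data stored by earlier stages are $\mathcal F_q$-measurable. A round reads only these data before reaching $q$. The decision to end at $q$, the choice of the duel and the insertion of edges use, in addition, only the counts, keys or unlabeled graphs of $q$. These are measurable by the inner induction. This proves the claim.

*Step 3: screening.* The screening rounds and their pairs depend only on the contexts. Given $y_0$, their labels are independent and bounded in absolute value by $2BK$. By Hoeffding's inequality, outside an event of probability $2N^2e^{-\Lambda}$, every completed average is within $b\eta/8$ of its mean.

We also have $2B\rho_*=b\eta/8$. By (8), for each completed pair of cells $(c,c')$ there is therefore some $\bar w\in[b,B]$ such that
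$$|\hat Z(c,c')-\bar w(\mu(x)-\mu(x'))|\le b\eta/4\qquad\text{for all }x\in c,\ x'\in c'.\tag{9}$$
This also holds when $c=c'$. Hence all screening relations are $\eta/2$-correct.

*Step 4: baselines.* Assume (9). Let $v^\tau\in I^K$ list the values of $\mu$ at the centers of the cells of type $\tau$. The means in $U_0$ differ by at most $\eta$. Therefore, in a round of type $\tau$, any completion of $(A_0,U_0)$ can be ordered so that its mean vector $v$ satisfies
$$\|v-v^\tau\|_\infty\le\eta+\rho_*\le2\eta.\tag{10}$$
Any prescribed member of the completion that lies in $U_0$ can be placed first in this ordering.

If $\tau$ and $\tau'$ have the same key, then
$$\big|[u(v^\tau)-o(\tau)]-[u(v^{\tau'})-o(\tau')]\big|\le Kb\eta/2.\tag{11}$$
For $L>0$ this is trivial, because $\tau=\tau'$. For $L=0$, all partial derivatives on $I^K$ equal one constant $w$, and (9) holds with $\bar w=w$. Each bracket in (11) is then within $Kb\eta/4$ of $u(v_1^\tau,\dots,v_1^\tau)$, and $v_1^\tau=v_1^{\tau'}$.

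By (6), outside an event of probability $2Te^{-\Lambda}$, every reward observed at the baseline stage is within $B\sqrt{K\Lambda}$ of its mean. Combine this with (10), (11) and $\eta\le K^{-1/2}$. In every round that reaches refinement, every completion $S$ of $(A_0,U_0)$ satisfies
$$|F(S)-y|\le4BK\eta+Kb\eta/2+B\sqrt{K\Lambda}\le6B\sqrt{K\Lambda}.\tag{12}$$

*Step 5: bias of a path.* Fix $q=(\ell,h)$ and put $\Delta=2^{-h}$. Let $\mathcal E_q$ be the event that (9) and (12) hold and that all relations of stages before $q$, in all rounds, are accurate. By Step 2, $\mathcal E_q\in\mathcal F_q$. Condition on $\mathcal F_q$ and assume $\mathcal E_q$. All paths used at stage $q$ are now deterministic, and Lemma 3 applies to all its duels.

Consider an estimate $\hat Z_h(a,a')$ computed in a round of type $\tau$, and put $w=\partial_1u(v^\tau)\in[b,B]$. Every label in this bundle has $|w_i-w|\le2L\eta$. For $L>0$ this follows from (8) and (10), because all these labels come from rounds of type $\tau$. For $L=0$ the derivative is constant. By Lemma 3, every label also has $|\mu_{a_i}-\mu_{a_i'}|\le\Delta$.

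Along a path with $s\le2\Lambda$ edges, the differences $\mu_{a_i}-\mu_{a_i'}$ telescope to $\mu_a-\mu_{a'}$, with an error of at most $\rho_h$ at each of the $s+1$ vertices. Averaging over the paths gives
$$\big|\mathbb E[\hat Z_h(a,a')\mid\mathcal F_q]-w(\mu_a-\mu_{a'})\big|\le3\Lambda B\rho_h+4\Lambda L\eta\Delta\le b\Delta/16.\tag{13}$$

*Step 6: noise of the estimate.* Each label lies in one graph, and shortest paths are simple. So each label occurs at most once in the estimate. Grouping the labels by round,
$$m_h\hat Z_h(a,a')=\sum_t\xi_t,\qquad\xi_t=2(Y_t-y_t)\sum_i\beta_{t,i}\sigma_{t,i},$$
where the coefficients $\beta_{t,i}\in\{-1,0,1\}$ and the baselines $y_t$ are $\mathcal F_q$-measurable. Given $\mathcal F_q$, the variable $\xi_t$ depends only on $\zeta_{t,q}$, so the $\xi_t$ are independent.

Put $n_t=\sum_i\beta_{t,i}^2$. Then $n_t\le K$ and $\sum_tn_t\le2\Lambda m_h$. By (6), applied conditionally on the signs, and by (12), we have $\|Y_t-y_t\|_{\psi_2}\le CB\sqrt{K\Lambda}$. The sum of signs has $\psi_2$ norm at most $C\sqrt{n_t}$. Thus $\|\xi_t\|_{\psi_1}\le CB\sqrt{K\Lambda n_t}$.

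By (7) and $m_h\ge K$, with conditional probability at least $1-2e^{-\Lambda}$, the estimate differs from its conditional mean by at most
$$\frac{CB}{m_h}\Big(\sqrt{K\Lambda^3m_h}+K\Lambda^{3/2}\Big)\le2CB\sqrt{\frac{K\Lambda^3}{m_h}}\le\frac{b\Delta}{16},$$
provided that $C_1$ is large enough. Together with (13), this gives
$$|\hat Z_h(a,a')-w(\mu_a-\mu_{a'})|\le b\Delta/8.$$
Since $w\ge b$, thresholding at $b\Delta/8$ yields a $\Delta/4$-correct relation.

*Step 7: union bound.* An estimate depends only on the round and an ordered pair of cells. Given $\mathcal E_q$, stage $q$ therefore fails with probability at most $2TN^2e^{-\Lambda}$. There are at most $(H+1)^2\le T^2$ refinement stages. Summing over the first stage that fails, and including Steps 3 and 4, the total failure probability is at most $6T^3N^2e^{-\Lambda}$. By (2), this is at most $\delta$. ∎

**Proof of Lemma 5.** A graph receives at most one edge per round, and only between vertices at distance greater than $2\Lambda$. Considering the last edge added to a cycle shows that every cycle has length greater than $2\Lambda+1$.

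If some subgraph had minimum degree at least 3, a ball of radius $\Lambda$ in it would contain at least $1+3(2^\Lambda-1)>N$ vertices. This is impossible, so every nonempty subgraph has a vertex of degree at most 2. Removing such vertices one at a time proves the bound. ∎

### C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The sorted vector of the $K$ largest available means dominates the sorted mean vector of any super arm. By symmetry and Assumptions 3 and 4,
$$\mathrm{opt}_t-F(S)\le Bg(S).$$
We work on the event of Lemma 4.

Fix a stage $(\ell,h)$ and put $\Delta=2^{-h}$. By Lemma 3, every non-isolated vertex of its graphs is a cell that meets $\mathcal C_{\Lambda\Delta}$. By Lemma 1, there are at most $CQ\Delta^{-d}(\kappa\Lambda^2)^D$ such cells. The stage has at most $P$ bundles of $2m_h$ graphs each. By Lemma 5, its total number of labels is at most
$$CPm_hQ\Delta^{-d}(\kappa\Lambda^2)^D\le CKW2^{h(d+2)}.$$
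This number is also at most $KT$.

By Lemma 3, a round that produces $j$ labels at this stage has regret at most $9B\Lambda j2^{-h}$. Summing over the stages and using (4), all refinement duels together cost at most
$$CBK\Lambda\sum_{\ell=0}^H\sum_{h\ge0}2^{-h}\min\{T,W2^{h(d+2)}\}\le CBK\Lambda^2W^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.$$

The rounds that play $S_H$ cost at most $2B\Lambda K2^{-H}T\le2B\Lambda K$ in total.

There are at most $1+N_*^2m_*$ screening rounds and at most $N_*+\min\{P,T\}$ baseline rounds. Each costs at most $BK$. Since $N_*\le C(\kappa/\eta)^D$,
$$BK(1+N_*+N_*^2m_*)\le CBK^3\Lambda(\kappa/\eta)^{2D+2}.$$
Finally, $\min\{P,T\}\le W^{1/(d+2)}T^{(d+1)/(d+2)}$. Adding these contributions proves the theorem. ∎

**Proof of Corollary 1.** On $\{0,1\}^K$, symmetry gives $u(z)=\phi(\sum_iz_i)$, where the increments of $\phi$ lie in $[0,B]$. If $\phi$ or $\mu$ is constant, the regret is zero.

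Otherwise, Assumption 2 shows that on $I^K$ we have $u(v)=\mathbb E\phi(\sum_iz_i)$, with independent $z_i\sim\mathrm{Bernoulli}(v_i)$. Hence
$$\partial_iu(v)=\mathbb E\Big[\phi\Big(1+\sum_{i'\ne i}z_{i'}\Big)-\phi\Big(\sum_{i'\ne i}z_{i'}\Big)\Big].$$
Since $I\subset(0,1)$, the inner sum takes each value in $\{0,\dots,K-1\}$ with positive probability. So this derivative is positive. By compactness, it is at least $B/\log_2T$ on $I^K$ for all large $T$.

The derivative is also a multilinear polynomial with values in $[0,B]$ on the unit cube. It is therefore $KB$-Lipschitz in the maximum norm. Theorem 2 applies with $\kappa=\log_2T$, $\Lambda=O_{K,D}(\log T)$ and $N_*=O_{K,D}((\log T)^{3D})$, which gives the stated bound. ∎

### D Proof of Theorem 3

For parts 1 and 2, fix an integer $n$ and put $\epsilon=n^{-1/D}/8$. A grid provides $2n$ points $x_i,x_i'$, $i\le n$, at mutual distance at least $4\epsilon$. For uniformly random $\omega\in\{-1,1\}^n$, let $\mu$ equal $\frac12+\omega_i\epsilon$ on the ball of radius $\epsilon$ around $x_i$, and $\frac12-\omega_i\epsilon$ on the ball of radius $\epsilon$ around $x_i'$. This function is 1-Lipschitz, so it has a 1-Lipschitz extension from $\mathcal X$ to $[0,1]$.

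We bound the regret averaged over $\omega$. Any rounds left over by the schedules below come last and have non-negative regret.

*Part 1.* Take $n=\min\{T,\lceil(KT)^{D/(D+2)}\rceil\}$. Give each $i$ a block of $T'=\lfloor T/n\rfloor$ rounds, in which $K$ arms arrive from each of its two balls. The blocks cover at least $T/2$ rounds.

Fix the other signs and compare the two values of $\omega_i$. One outcome has Kullback–Leibler divergence at most $18\epsilon^2$. Before any round of block $i$, the histories therefore have divergence at most $18K(T'-1)\epsilon^2$. This is zero if $n=T$, and at most $18/64$ otherwise. By Pinsker's inequality, the total variation distance is at most $1/2$.

On average, at least $K/4$ selected arms thus come from the worse ball, and each costs $2B\epsilon$. The regret is at least $BKT\epsilon/4$. The claim follows from $\epsilon\ge c\max\{T^{-1/D},(KT)^{-1/(D+2)}\}$.

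*Part 2.* Take $n=K\lceil T^{D/(D+2)}/K\rceil$, so that $T^{D/(D+2)}\le n\le2T^{D/(D+2)}$. Divide the indices into groups of size $K$. Give each group a block of $T'=\lfloor TK/n\rfloor\ge1$ rounds, in which its $2K$ points arrive as arms. The blocks again cover at least $T/2$ rounds. With $s_i=\mathbf 1\{x_i\text{ is played}\}-\mathbf 1\{x_i'\text{ is played}\}$, the regret of a round is
$$B\epsilon\sum_{i\text{ in the group}}(1-\omega_is_i).\tag{14}$$

As in [Audibert et al., 2014], the other arms mask the effect of $\omega_i$. If $s_i=0$, changing $\omega_i$ does not affect the law of the reward. Otherwise, let $f$ be the probability mass function of the sum of the other $K-1$ outcomes. The two laws of $Y/B$ are $(\frac12\pm\epsilon)f(z-1)+(\frac12\mp\epsilon)f(z)$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $16\epsilon^2\Psi(f)$, where
$$\Psi(f)=\sum_z\frac{(f(z-1)-f(z))^2}{f(z-1)+f(z)}.$$

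The functional $\Psi$ is convex and invariant under shifts. If $f$ is the law $\mathrm{Bin}(m,\frac12)$ and $X\sim\mathrm{Bin}(m+1,\frac12)$, Pascal's rule gives
$$\Psi(f)=\frac{2\,\mathbb E(2X-m-1)^2}{(m+1)^2}=\frac2{m+1}.$$
A Bernoulli law with mean in $[\frac14,\frac34]$ is an equal mixture of a fair coin and another Bernoulli law. So our $f$ is a mixture of shifts of $\mathrm{Bin}(m,\frac12)$, with $m\sim\mathrm{Bin}(K-1,\frac12)$. Therefore $\Psi(f)\le\mathbb E[2/(m+1)]\le4/K$.

The divergence between the histories under the two values of $\omega_i$ is thus at most $64\epsilon^2T'/K\le Tn^{-1-2/D}\le1$. Pinsker's inequality gives $\mathbb E[\omega_is_i]\le1/\sqrt2$. By (14), the regret is at least $cBKT\epsilon$, which proves the claim.

*Part 3.* Let $n=\lceil K(2T)^{1/K}\rceil$ and $\epsilon=n^{-1/D}$. In every round, offer the same $n$ contexts at mutual distance at least $\epsilon$. Choose a set $S^*$ of $K$ of them uniformly at random, and let outcomes be deterministic with
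$$\mu(x)=(\epsilon-\mathrm{dist}(x,S^*))_+.$$
Assumptions 1–4 hold with $B=1$. The reward is $\epsilon$ for $S^*$ and zero for every other super arm.

There are $\binom nK\ge(n/K)^K\ge2T$ super arms, so the learner plays $S^*$ within $T$ rounds with probability at most $1/2$. Since $n\le4KT^{1/K}$, the expected regret is at least $\epsilon T/2\ge T^{1-1/(KD)}/(8K)$. ∎
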